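\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}

\title{Can Queries Reveal Hidden Structure? The Hardness of Learning\\ Latent Trees and Decision Diagrams of Unknown Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Queries make hidden Markov models (HMMs) and ordered binary decision diagrams (OBDDs) learnable in polynomial time, with no non-degeneracy conditions. These algorithms need to be told the order of the variables. We ask whether the structure can be learned too, if the hypothesis may be polynomially larger than the target. We show that 1) unless $\NP=\RP$, no polynomial-time algorithm with exact conditional queries to an $n$-state HMM on $n$ shuffled bits can output a latent tree model, or even a mixture of such models, within total variation distance $1-1/\poly(n)$; 2) if 3-SAT requires randomized time $2^{N^{\Omega(1)}}$, this task requires time $n^{\Omega(\log^2 n/\log\log n)}$; and 3) the same bounds hold for weakly learning OBDDs by OBDDs with membership queries under the uniform distribution. The construction also shows that minimizing a given OBDD with $s$ nodes is NP-hard to approximate within a factor $s^{1-\varepsilon}$, for every $\varepsilon>0$. This exponent is optimal.
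\end{abstract}

\section{Introduction}\label{sec:intro}

Latent tree models are used throughout language modeling, phylogenetics and tractable probabilistic inference. Their parameters and topology can be learned from samples when the transition matrices are well conditioned~\cite{MR05,CTAW11,ACH11}. Without such conditions, even an HMM can encode a noisy parity~\cite{MR05}. Conditional queries remove this obstacle: every HMM is learnable in polynomial time from conditional probabilities~\cite{KKMZ23} or conditional samples~\cite{LM24}. These algorithms are given the underlying chain, however, so they leave open whether queries can also recover an unknown topology.

The Boolean version of the question goes back to 1995. Gavald\`a and Guijarro~\cite{GG95} learn OBDDs with queries when the variable order is supplied. For an unknown order, they show that a polynomial-time learner would yield an approximation algorithm for the best order. That problem is NP-hard to approximate within any constant~\cite{Sie02}. This does not decide learnability, because a learner may return a hypothesis of size $s^{100}$ for a target of size $s$.

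There is a good reason to expect polynomial slack to help. If the target is uniform on a linear code, the logarithm of the number of states needed across a cut is a submodular function. The algorithm of Oum and Seymour~\cite{OS06} then finds a topology with $k^{O(1)}$ states in time $\poly(n,k)$ whenever one with $k$ states exists. We prove that no such guarantee is possible in general.

First, we consider latent tree models (Section~\ref{sec:trees}). The target is an HMM whose outputs have been permuted, and the learner may ask for any conditional probability exactly. It only has to name polynomially many topologies. It succeeds if \emph{some} mixture of polynomial-size models on those topologies has inverse-polynomial overlap with the target. We show that this is NP-hard (Theorem~\ref{thm:main}). Under a subexponential hardness assumption, even models of size $n^{O(\log n)}$ cannot be found in quasi-polynomial time (Theorem~\ref{thm:quasi}).

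Second, we consider OBDDs (Section~\ref{sec:obdd}). We rule out polynomial-time learning with an unknown order, even for weak learning under the uniform distribution (Theorem~\ref{thm:obdd}). We also raise the inapproximability of OBDD minimization from constant factors to $s^{1-\varepsilon}$ (Theorem~\ref{thm:min}).

The hard targets keep a random \emph{selector} in memory, and the selector decides which groups of variables interact. Conditioned on any one value of the selector, a good topology is obvious. A single topology must serve all the values, and finding one encodes satisfiability. Our main technical step is a reduction that turns the hardness of finding one such cut into the hardness of finding a whole topology (Proposition~\ref{prop:layout}).

In summary, 1) conditional queries do not make latent tree structure learnable with any polynomial number of states, 2) the lower bound extends past $n^{O(\log n)}$, and 3) the same construction decides the learnability of OBDDs by OBDDs and their approximability. All our results concern hypotheses built from trees or orders. They do not rule out learners that output arbitrary circuits.

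\subsection{Related works}

Two-state latent trees are learnable from samples with no conditioning assumption~\cite{CGG01}. Maximum likelihood over topologies is NP-hard~\cite{Roc06,CT06}, but those reductions use data that need not come from a tree, and they fix the number of states. Chickering, Heckerman and Meek~\cite{CHM04} show that finding a smallest Bayesian network is NP-hard even with an inference oracle. Our target lies exactly in the model class, and our learner may enlarge the model by any polynomial.

Finding an optimal OBDD order is NP-hard~\cite{THY93,BW96}. The strongest NP-hardness of approximation that we know of is Sieling's~\cite{Sie02}, for every constant factor. Bhargava et al.~\cite{BDGT24} study the algebraic analogue, order-finding for read-once oblivious algebraic branching programs, and transfer to it the known hardness of cutwidth. For decision trees, proper learning with queries is NP-hard, even with any constant-factor increase in size~\cite{KST23,KST24}. Pitt and Warmuth~\cite{PW93} obtain an arbitrary polynomial gap for automata consistent with a given sample, but automata are learnable with queries~\cite{Ang87}.

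Our starting problem is min-max $s$--$t$ cut. The recursive series-parallel construction that amplifies its hardness is due to Kasperski and Zieli\'nski~\cite{KZ09}. Carlson, Makarychev and Mosenzon~\cite{CMM25} obtain a nearly log-squared gap for the closely related problem of shortest paths with vector costs. Propositions~\ref{prop:cut} and~\ref{prop:cut2} are variants of these results, and we prove them in the form we need. We also use barycentric spanners~\cite{AK08}, as Liu and Moitra~\cite{LM24} do, and the spectral bound for inner product~\cite{CG88}. Encoding the inputs so that a lower bound survives every balanced partition is a familiar idea in communication complexity~\cite{LR92}. The only external theorem that our reductions rely on is the PCP theorem.

\section{Formulations and notations}\label{sec:form}

\paragraph{Target distribution.} A \emph{shuffled HMM} is a distribution $P$ on $\{0,1\}^n$ of the following form. A time-homogeneous HMM with at most $n$ hidden states and binary emissions runs for $n$ steps. Its outputs are assigned to the coordinates by a fixed, unknown permutation.

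\paragraph{Queries.} The learner submits nonnegative rational weights $w_i(0),w_i(1)$ for $i\in[n]$ and receives the exact value of
\[
\sum_{x}P(x)\prod_{i=1}^n w_i(x_i).
\]
Weights in $\{0,1\}$ give the probability of any partial assignment. The oracle therefore supplies all conditional probabilities, and through them ordinary and conditional samples.

\paragraph{Hypotheses.} A \emph{topology} is a tree $T$ of maximum degree $3$ whose leaves are the coordinates. Each edge of $T$ splits the coordinates into two sets $L,R$. For a real function $Q$ on $\{0,1\}^n$, let $Q^{L|R}$ be its matrix with rows $x_L$ and columns $x_R$. We say that $Q$ has \emph{rank at most $\rho$ on $T$} if $Q^{L|R}$ has rank at most $\rho$ for every edge.

A latent tree model with at most $\rho$ states per node has this property, because the two sides of an edge are independent given the state at one endpoint. (Nodes of high degree and observed internal nodes are handled by copying states.) So does a tree tensor network of bond dimension $\rho$, even with signed entries. An order of the variables corresponds to a caterpillar topology, whose edges cut off prefixes or single leaves.

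\paragraph{Structure learning.} A list of at most $\rho$ topologies $T_1,T_2,\ldots$ \emph{succeeds at level $\rho$} for $P$ if there are distributions $Q_i$ of rank at most $\rho$ on $T_i$, and mixture weights $\lambda_i$, with
\[
\TV\Big(P,\sum_i\lambda_iQ_i\Big)\le 1-\frac1\rho .
\]
A randomized learner \emph{has level $\rho(n)$} if, for every shuffled HMM, it outputs such a list with probability at least $2/3$. It need not find any parameters. In particular, a polynomial-time algorithm that outputs a mixture of latent tree models within distance $1-1/\poly(n)$ gives a learner of polynomial level.

\paragraph{Notations.} An edge \emph{crosses} a vertex set $A$ if exactly one of its endpoints is in $A$. Given a family of edge sets, the \emph{load} of $A$ is the largest number of edges crossing $A$ in any one member of the family. We write $\|\cdot\|_\op$ for the spectral norm and $\sqrt{P}$ for the entrywise square root. Logarithms are to base $2$.

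\section{Analysis for latent tree models}\label{sec:trees}

\begin{theorem}\label{thm:main}
Let $C$ be any constant. If some polynomial-time learner for shuffled HMMs has level $n^C$, then $\NP=\RP$.
\end{theorem}

The proof passes through two combinatorial problems.

\paragraph{Cut instances.} A \emph{cut instance} is a graph with a source and a sink, together with a family of edge sets. A \emph{terminal cut} is a vertex set that contains the source and not the sink.

\begin{proposition}\label{prop:cut}
For every constant $t$, a 3-CNF formula $\varphi$ can be mapped in polynomial time to a cut instance with the following properties. If $\varphi$ is satisfiable, some terminal cut has load at most $1$. Otherwise, every terminal cut has load at least $t$.
\end{proposition}

\paragraph{Layout instances.} A \emph{layout instance} consists of a vertex set $V$, matchings $E_1,\ldots,E_K$ on $V$, and a set $H\subseteq V$ of \emph{hubs}, where $|H|$ is a positive multiple of $10$. A set $A\subseteq V$ is \emph{balanced} if $A$ and its complement each contain at least $|H|/10$ hubs. An ordering of $V$ is \emph{narrow} if each of its prefixes has load at most $2$.

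\begin{proposition}\label{prop:layout}
Given a cut instance and an integer $t\ge1$, one can construct a layout instance, in time polynomial in $t$ and the input size, such that:
\begin{enumerate}
\item[(a)] If some terminal cut has load at most $1$, there is a narrow ordering.
\item[(b)] If every terminal cut has load at least $t$, so does every balanced set.
\end{enumerate}
\end{proposition}

The difficulty is in part (a). We are given one good cut, but an ordering passes through many intermediate cuts, and all of them must be good. We handle this by pulling the edges of the graph apart and adding constraints that tie their endpoints back together. We then take many replicas of the graph and put all copies of one constraint in a single matching. An ordering can visit those copies one at a time. A balanced set of small load, in contrast, must split some replica while respecting all of its constraints.

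\paragraph{Data distribution.} Fix a layout instance and an integer $t$, and choose
\begin{equation}\label{eq:B}
B=2^\ell\ \ge\ \max\{|V|+1,\,K,\,t,\,256\}.
\end{equation}
Unless stated otherwise, $B$ is the least such power of two. Repeat matchings until there are exactly $B$, and index them by $\F_2^\ell$.

A \emph{unit} consists of an $\ell$-bit \emph{selector} $j$ and, for each $v\in V$, a \emph{block} of $B$ bits $(x_{v,a})_{a\in\F_2^\ell}$. We call $a$ the \emph{index} of the bit $x_{v,a}$. The \emph{label} of $v$ is
\[
y_v=\sum_{a\in\F_2^\ell}x_{v,a}\,a\ \in\F_2^\ell .
\]
To sample a unit, draw $j$ uniformly. Then draw the blocks uniformly subject to $y_u=y_v$ for all $\{u,v\}\in E_j$. A unit has at most $B^2$ bits. The target $P$ consists of $B^3$ independent units, padded with independent uniform bits to length $n=B^{10}$.

\begin{proposition}\label{prop:dist}
Let $t\ge32$, and let $P$ be as above.
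\begin{enumerate}
\item[(a)] Given the layout instance, queries to $P$ can be answered in time polynomial in $n$ and the query length.
\item[(b)] If there is a narrow ordering, $P$ is a shuffled HMM.
\item[(c)] From any topology one can compute, in polynomial time, $B^3$ balanced sets, called its \emph{candidates}. If a list of topologies succeeds for $P$ at a level $\rho\le n^{t/200}$, then some candidate of some listed topology has load less than $t$.
\end{enumerate}
\end{proposition}

The intuition is that each crossing edge of the selected matching forces about $\ell$ bits across the cut. A narrow ordering thus needs $B^{O(1)}$ states, while a cut of load $t$ needs $B^{\Omega(t)}$. Splitting a block between the two sides does not help, because any sixth of its indices spans all but two dimensions of $\F_2^\ell$. A topology might fail for only one selector value per unit, but with $B^3$ units such a value almost always occurs.

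Theorem~\ref{thm:main} follows by running the learner on $P$ and checking the loads of the candidates. The full proof is in Appendix~\ref{app:trees}.

\subsection{Stronger lower bounds via a critical branching process}\label{sec:quasi}

Theorem~\ref{thm:main} leaves room for a divide-and-conquer learner that loses a polynomial factor at each of $\log n$ levels of recursion. We exclude this under a stronger assumption.

\begin{assumption}[Subexponential hardness]\label{ass:sub}
For some $\alpha>0$, no bounded-error randomized algorithm decides 3-SAT on formulas of length $N$ in time $2^{O(N^\alpha)}$.
\end{assumption}

The randomized Exponential Time Hypothesis implies Assumption~\ref{ass:sub}.

\begin{theorem}\label{thm:quasi}
Suppose that Assumption~\ref{ass:sub} holds. For every $d\ge1$ there is a $\gamma>0$ such that no learner for shuffled HMMs running in time $2^{O(\log^d n)}$ has level
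\[
n^{\gamma\log^2n/\log\log n}.
\]
\end{theorem}

A learner that writes down its model spends time at least the size of that model. Taking $d=3$, we see that learning a mixture of latent trees, to any fixed total variation distance below $1$, requires time $n^{\Omega(\log^2n/\log\log n)}$. The proof replaces Proposition~\ref{prop:cut} with the following statement.

\begin{proposition}\label{prop:cut2}
There is a constant $\delta>0$ such that the following holds. Let $r,J\ge1$ be integers and let $q=2^J$, where $r\ge2J^2$ and $q\ge\log r$. A 3-CNF formula $\varphi$ of length $N$ can be mapped to a cut instance with at least $2^r$ edges, in randomized time $N^{O(r)}2^{O(q)}$. If $\varphi$ is satisfiable, some terminal cut has load at most $1$. Otherwise, with probability at least $0.9$, every terminal cut has load at least $\delta rq/100$.
\end{proposition}

The edge sets are sampled by a recursion of depth $r$. For an unsatisfiable formula, the sampled edges that cross a given cut contain the last generation of a branching process with mean one and variance bounded below. This generation has size $\Omega(rq)$ with probability $2^{-O(q)}/r$. Appendix~\ref{app:quasi} gives the details.

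\section{Analysis for ordered binary decision diagrams}\label{sec:obdd}

An OBDD is a deterministic branching program in which every path tests variables in one common order, each at most once. Its size is its number of nodes, including the sinks, which we label $\pm1$. Fixing a prefix of the variables leads to one node. An OBDD of size $\rho\ge2$ therefore has rank at most $\rho$ on the caterpillar of its order.

\paragraph{Learning task.} The learner has membership queries to a function $f:\{0,1\}^n\to\{\pm1\}$ that has an OBDD of size at most $n$ in some unknown order. The learner \emph{has level $\rho(n)$} if, with probability at least $2/3$, it outputs an OBDD $g$ of size at most $\rho$ such that
\[
\Pr_{x\sim\{0,1\}^n}[g(x)=f(x)]\ge\frac12+\frac1\rho .
\]
The learner chooses the order of $g$.

\begin{theorem}\label{thm:obdd}
Theorems~\ref{thm:main} and~\ref{thm:quasi} also hold for this learning task.
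\end{theorem}

Equivalence queries can be simulated, up to a small error, by random examples~\cite{Ang87}. So unless $\NP=\RP$, OBDDs of unknown order are not learnable by OBDDs in polynomial time from membership and equivalence queries. This decides the case that remained after~\cite{GG95}.

The proof uses the units of Section~\ref{sec:trees}, with inner products in place of equality constraints. On one unit with selector $j$, define
\begin{equation}\label{eq:f0}
f_0=(-1)^{\sum_{\{u,v\}\in E_j}\langle y_u,y_v\rangle}.
\end{equation}
The target is the product of $f_0$ over all $B^3$ units.

\subsection{Optimal inapproximability of minimization}

The problem stays hard when the target is given as an OBDD in a poor order.

\begin{theorem}\label{thm:min}
For every $\varepsilon>0$, given an OBDD of size $s$, it is NP-hard to approximate the minimum size of an equivalent OBDD within a factor $s^{1-\varepsilon}$.
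\end{theorem}

Returning the input is an $s$-approximation, so the exponent is optimal. For the proof, we trim each matching to at most $t$ edges. Every ordering of $V$ then gives an OBDD of size about $B^t$. For unsatisfiable formulas, no order does much better. Both theorems are proved in Appendix~\ref{app:obdd}.

\section{Conclusion}

Queries remove the need for non-degeneracy conditions when the structure of an HMM or an OBDD is known. We have shown that they do not suffice to find that structure. This remains true when the learner gets exact answers, may use polynomially more states, and needs only a slight correlation with the target.

Two limitations suggest further work. Our hard targets have small probabilistic circuits or read-once branching programs that choose an order after reading the selector, so the construction says nothing about learners with such hypotheses. We also prove no upper bound to match Theorem~\ref{thm:quasi}. Propositions~\ref{prop:layout} and~\ref{prop:dist} apply to arbitrary graphs, so a larger gap in Proposition~\ref{prop:cut2} would strengthen that theorem directly.

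\begin{thebibliography}{99}\small
\bibitem{ACH11} A. Anandkumar, K. Chaudhuri, D. Hsu, S. Kakade, L. Song and T. Zhang. Spectral methods for learning multivariate latent tree structure. \emph{NIPS}, 2011.
\bibitem{Ang87} D. Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation}, 1987.
\bibitem{ALMSS98} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{JACM}, 1998.
\bibitem{AK08} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{JCSS}, 2008.
\bibitem{BDGT24} V. Bhargava, P. Dutta, S. Ghosh and A. Tengse. The complexity of order-finding for ROABPs. Preprint, 2024.
\bibitem{BW96} B. Bollig and I. Wegener. Improving the variable ordering of OBDDs is NP-complete. \emph{IEEE Transactions on Computers}, 1996.
\bibitem{CMM25} C. Carlson, Y. Makarychev and R. Mosenzon. Hardness of approximation for shortest path with vector costs. Preprint, 2025.
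\bibitem{CHM04} D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{JMLR}, 2004.
\bibitem{CTAW11} M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. Willsky. Learning latent tree graphical models. \emph{JMLR}, 2011.
\bibitem{CG88} B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM Journal on Computing}, 1988.
\bibitem{CT06} B. Chor and T. Tuller. Finding a maximum likelihood tree is hard. \emph{JACM}, 2006.
\bibitem{CGG01} M. Cryan, L. A. Goldberg and P. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. \emph{SIAM Journal on Computing}, 2001.
\bibitem{GG95} R. Gavald\`a and D. Guijarro. Learning ordered binary decision diagrams. \emph{ALT}, 1995.
\bibitem{KKMZ23} S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang. Learning hidden Markov models using conditional samples. \emph{COLT}, 2023. arXiv:2302.14753.
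\bibitem{KZ09} A. Kasperski and P. Zieli\'nski. On the approximability of minmax (regret) network optimization problems. \emph{Information Processing Letters}, 2009.
\bibitem{KST23} C. Koch, C. Strassle and L.-Y. Tan. Properly learning decision trees with queries is NP-hard. \emph{FOCS}, 2023.
\bibitem{KST24} C. Koch, C. Strassle and L.-Y. Tan. Superconstant inapproximability of decision tree learning. \emph{COLT}, 2024.
\bibitem{LR92} T. W. Lam and W. L. Ruzzo. Results on communication complexity classes. \emph{JCSS}, 1992.
\bibitem{LM24} A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.
\bibitem{MR05} E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{STOC}, 2005.
\bibitem{OS06} S. Oum and P. Seymour. Approximating clique-width and branch-width. \emph{Journal of Combinatorial Theory B}, 2006.
\bibitem{PW93} L. Pitt and M. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. \emph{JACM}, 1993.
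\bibitem{Roc06} S. Roch. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. \emph{IEEE/ACM TCBB}, 2006.
\bibitem{Sie02} D. Sieling. The nonapproximability of OBDD minimization. \emph{Information and Computation}, 2002.
\bibitem{THY93} S. Tani, K. Hamaguchi and S. Yajima. The complexity of the optimal variable ordering problems of shared binary decision diagrams. \emph{ISAAC}, 1993.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:trees}}\label{app:trees}

We derive the theorem first and then prove the three propositions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $t\ge\max\{32,200C\}$. Given a formula $\varphi$, apply Propositions~\ref{prop:cut} and~\ref{prop:layout} and form $P$. Its length $n$ is polynomial in the length of $\varphi$. Run the learner up to its time bound, answering queries by Proposition~\ref{prop:dist}(a). Accept if and only if some candidate of some output topology has load less than $t$.

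If $\varphi$ is satisfiable, there is a narrow ordering, so $P$ is a shuffled HMM. With probability at least $2/3$, the output succeeds at level $n^C\le n^{t/200}$, and we accept by Proposition~\ref{prop:dist}(c). If $\varphi$ is unsatisfiable, no balanced set has load less than $t$, and we always reject.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cut}}\label{app:cut}

We use the PCP theorem~\cite{ALMSS98} in the following form. There are a constant $\delta_0\in(0,1]$ and a polynomial-time map from 3-CNF formulas $\varphi$ to 3-CNF formulas $\psi$ with three distinct variables per clause. If $\varphi$ is satisfiable, so is $\psi$. Otherwise, every assignment violates at least a $\delta_0$ fraction of the clauses of $\psi$. Let $m$ be the number of clauses of $\psi$, and put $\delta=\delta_0/6$.

\paragraph{Graphs.} The graph $G_0$ is a single edge from source to sink. The graph $G_1$ has $m$ internally disjoint source--sink paths, one for each clause $c$. The path of $c$ has seven edges $(c,a)$, one for each assignment $a$ to its three variables that satisfies it. To obtain $G_r$, replace each edge of $G_1$ by a copy of $G_{r-1}$, with the source of the copy at the earlier endpoint. Thus $G_r$ is connected and has $(7m)^r$ edges.

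\paragraph{Edge sets.} Sample a \emph{test} as follows. Choose a uniform clause $c$, a uniform variable $z$ of $c$, and a uniform clause $c'$ containing $z$. The test is the edge set
\[
S=\{(c,a):a(z)=0\}\cup\{(c',a):a(z)=1\},
\]
which has at most $8$ elements. Next define a random edge set $F_r$ of $G_r$. The set $F_0$ is the single edge. To sample $F_r$, draw a test $S$ and take the union of independent samples of $F_{r-1}$, one in each copy indexed by $S$.

\begin{claim}\label{cl:complete}
If $\psi$ is satisfiable, $G_r$ has a terminal cut that is crossed by exactly one edge of every possible value of $F_r$.
\end{claim}

\begin{claim}\label{cl:branch}
Suppose that $\varphi$ is unsatisfiable. Mark one edge $(c,a_c)$ on each path of $G_1$, and let $\xi\in\{0,1,2\}$ count the marked edges in a random test. Then $\E\xi=1$ and $\Pr[\xi=2]\ge\delta$.
\end{claim}

To use Claim~\ref{cl:branch}, we associate a random variable $Z_A$ with each terminal cut $A$ of $G_r$. For $r=0$, set $Z_A=1$. For $r\ge1$, mark the first edge on each path of $G_1$ that leaves $A$. For a marked edge $e$, the restriction $A_e$ of $A$ to the corresponding copy is a terminal cut of $G_{r-1}$. Set
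\begin{equation}\label{eq:Z}
Z_A=\sum_{\text{marked }e\in S}Z_{A_e}.
\end{equation}
The summands are independent given $S$. By induction, at least $Z_A$ edges of $F_r$ cross $A$.

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Take $G_r$ with $r=\lceil\log t\rceil$, and let the family consist of all possible values of $F_r$. Each value is determined by at most $8^r$ tests, and there are at most $3m^2$ possible tests. The family therefore has polynomial size. Claim~\ref{cl:complete} handles satisfiable formulas. For unsatisfiable formulas, Claim~\ref{cl:branch} and induction on~\eqref{eq:Z} give $\Pr[Z_A=2^r]>0$ for every terminal cut $A$. Hence $A$ has load at least $2^r\ge t$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:complete}]
Use induction on $r$; the case $r=0$ is immediate. A satisfying assignment $\sigma$ agrees with one edge on each path of $G_1$. Put the copies before that edge on the source side, and those after it on the sink side. Cut the copy at that edge by the inductive hypothesis. Every test contains exactly one edge that agrees with $\sigma$: the one on path $c$ if $\sigma(z)=0$, and the one on path $c'$ otherwise.
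\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:branch}]
We have $\xi=\mathbf 1[a_c(z)=0]+\mathbf 1[a_{c'}(z)=1]$. Given $z$, the clauses $c$ and $c'$ are independent and uniform among those containing $z$. Let $\theta_z$ be the fraction of these clauses with $a_c(z)=1$. Then
\[
\E[\xi\mid z]=1,\qquad \Pr[\xi=2\mid z]=\theta_z(1-\theta_z)\ge\tfrac12\min\{\theta_z,1-\theta_z\}.
\]
Give each variable its majority value. This assignment violates at least $\delta_0m$ clauses. In each violated clause $c$, it differs from $a_c$ on at least one of the three variables. Therefore $\E\min\{\theta_z,1-\theta_z\}\ge\delta_0/3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:layout}}

Let the cut instance have graph $G$ and edge set $E\ne\emptyset$.

\paragraph{Construction.} A \emph{replica} has a copy of each vertex of $G$. It also has a vertex $(e,v)$ for each $e\in E$ and each endpoint $v$ of $e$. Its edges are of two kinds:
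\begin{itemize}
\item a \emph{real edge} $\{(e,u),(e,v)\}$ for each $e=\{u,v\}\in E$;
\item a \emph{tie edge} $\{v,(e,v)\}$ for each pair $(e,v)$.
\end{itemize}
Create $h=20t|E|$ hubs, numbered $1,\ldots,h$. For each pair of hubs $i<i'$, create a replica. Join its source to $i$ and its sink to $i'$ by \emph{port edges}. At each hub, number the $h-1$ port edges arbitrarily. The layout instance has three kinds of edge sets:
\begin{enumerate}
\item For each $p\in[h-1]$, the $p$-th port edges of all the hubs.
\item For each of the $2|E|$ pairs $(e,v)$, the corresponding tie edges of all the replicas.
\item For each replica and each edge set of the cut instance, the corresponding real edges of that replica.
\end{enumerate}
Each of these sets is a matching, and the construction has polynomial size.

\begin{proof}[Proof of part (a)]
Let $A$ be a terminal cut of load at most $1$. Divide each replica into two \emph{halves}. The source half contains the vertices $v$ and $(e,v)$ with $v\in A$, and the sink half contains the rest.

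Build the ordering in stages $i=1,\ldots,h$. Stage $i$ lists hub $i$, followed by all halves joined to it by a port edge. Each half is listed contiguously. If a real edge lies inside a half, its endpoints are listed consecutively. This is possible because real edges are disjoint.

Consider any prefix. In a matching of the first kind, each edge lies inside a stage, and different edges lie in different stages. So at most one of them crosses the prefix. The same argument, with halves in place of stages, applies to the second kind. In a matching of the third kind, at most one edge joins the two halves of the replica. All the others join consecutive vertices, and at most one of those crosses the prefix. The load is therefore at most $2$.
\end{proof}

\begin{proof}[Proof of part (b)]
Suppose that a balanced set $A$ has load less than $t$. The total number of port and tie edges crossing $A$ is less than $t(h+2|E|)\le1.1\,th$. The number of replicas whose two hubs are on opposite sides is at least
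\[
\frac h{10}\cdot\frac{9h}{10}\ge1.8\,th .
\]
So some replica has its hubs on opposite sides and has no crossing port or tie edge.

In this replica the source and sink are separated, and each $(e,v)$ is on the same side as $v$. Let $A'$ be the set of vertices of $G$ whose copies are on the side of the source. Then $A'$ is a terminal cut, and an edge of $G$ crosses $A'$ exactly when its real edge crosses $A$. The matchings of the third kind show that $A'$ has load less than $t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dist}}

The first lemma extracts a balanced set from a topology, even if the topology scatters the bits of every block.

\begin{lemma}\label{lem:round}
Given a topology and a unit, one can find in polynomial time an edge with sides $L,R$ and a balanced set $A\subseteq V$ with the following property. For each $v\in A$, the indices of the bits of $v$ in $L$ span a subspace of $\F_2^\ell$ of codimension at most $2$. The same holds for each $v\notin A$, with $R$ in place of $L$.
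\end{lemma}

The second lemma bounds the overlap with any low-rank distribution.

\begin{lemma}\label{lem:overlap}
Let $Q$ be a distribution such that $Q^{L|R}$ has rank at most $\rho$. For every nonnegative function $P'$,
\[
\sum_x\min\{P'(x),Q(x)\}\le\sqrt\rho\,\big\|(\sqrt{P'})^{L|R}\big\|_\op .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
\emph{Part (a).} The queried sum factors over the units and the padding bits. Within a unit, sum over the $B$ selector values. Given the selector $j$, the sum factors over the edges of $E_j$ and the unmatched bits. The $2B$ bits of an edge are uniform subject to $y_u+y_v=0$. Its factor can be computed by dynamic programming over the $B$ possible partial sums.

\emph{Part (b).} List the units one after another, followed by the padding. Within a unit, list the selector first and then the blocks in a narrow ordering. Call an edge of the selected matching \emph{open} if some but not all of its bits have been emitted. At most one open edge contains the current vertex. Every other open edge crosses the prefix before that vertex. So at most three edges are open at any time.

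Let the hidden state record the position, the selector bits emitted so far in the current unit, the partial sum of each open edge, and the bit being emitted. Given the past, the law of the next bit depends only on this state. The state and the next bit determine the next state. This is a time-homogeneous HMM with at most $B^5\cdot B\cdot B^3\cdot2$ states. Two more states generate the padding, and $2B^9+2\le n$.

\emph{Part (c).} The candidates of a topology $T$ are the sets given by Lemma~\ref{lem:round}, one for each unit. Suppose that all of them have load at least $t$. We first show that every distribution $Q$ of rank at most $\rho$ on $T$ satisfies
\begin{equation}\label{eq:overlap}
\sum_x\min\{P(x),Q(x)\}\le2\sqrt\rho\,B^{3-t/4}.
\end{equation}

Fix unit $i$, with sides $L,R$ and candidate $A$. Choose $j_i$ such that at least $t$ edges of $E_{j_i}$ cross $A$. Let $P_i$ be $P$ multiplied by the indicator that unit $i$ has selector $j_i$.

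Consider one crossing edge, and let $D$ be the distribution of its $2B$ bits given that selector. Let $U_L$ and $U_R$ be the spans of the indices of its bits in $L$ and in $R$. Both have codimension at most $2$, so $|U_L\cap U_R|\ge B/16$. The partial sums on the two sides are linear maps onto $U_L$ and $U_R$, and $D$ is uniform on the assignments where they agree. Thus $(\sqrt D)^{L|R}$ consists of $|U_L\cap U_R|$ identical constant submatrices on disjoint rows and columns. Its Frobenius norm is $1$, so
\[
\big\|(\sqrt D)^{L|R}\big\|_\op=|U_L\cap U_R|^{-1/2}\le(16/B)^{1/2}\le B^{-1/4}.
\]

The function $P_i$ is a product, over disjoint sets of bits, of $t$ such distributions and one nonnegative function of total mass at most $1$. The matrix of $\sqrt{P_i}$ is the corresponding Kronecker product, and its last factor has Frobenius norm at most $1$. Its spectral norm is therefore at most $B^{-t/4}$. Lemma~\ref{lem:overlap} gives
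\[
\sum_x\min\{P_i(x),Q(x)\}\le\sqrt\rho\,B^{-t/4}.
\]
The probability that no unit $i$ has selector $j_i$ is $(1-1/B)^{B^3}\le\exp(-B^2)\le B^{-t}$, since $t\le B$. The minimum of two nonnegative numbers is subadditive in each argument. Summing over the $B^3$ units and this remaining event proves~\eqref{eq:overlap}.

Now suppose that all candidates of all the listed topologies have load at least $t$. There are at most $\rho$ topologies, so subadditivity gives
\[
1-\TV\Big(P,\sum_i\lambda_iQ_i\Big)\le\sum_i\sum_x\min\{P(x),Q_i(x)\}\le2\rho^{3/2}B^{3-t/4}.
\]
Since $t\ge32$, we have $3-t/4\le-1-t/8$. Since $\rho\le n^{t/200}=B^{t/20}$, we have $\rho^{5/2}\le B^{t/8}$. The right side is thus at most $2/(B\rho)<1/\rho$, and the list does not succeed.
\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Mark the $|H|B$ leaves that belong to hub blocks of the unit. Some edge has at least a third of the marked leaves on each side. Otherwise, orient every edge toward the side with more than two thirds of them. Some node then has no outgoing edge. It is not a leaf, and each of its at most three branches has less than a third of the marks, which is impossible.

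Let $L,R$ be the sides of such an edge. Call a vertex \emph{$L$-heavy} if at least $B/6$ of its bits are in $L$, and define \emph{$R$-heavy} likewise. If a fraction $\theta$ of the hubs is $L$-heavy, then $\theta+(1-\theta)/6\ge1/3$, so $\theta\ge1/5$. The same holds for $R$.

Put $|H|/10$ of the $L$-heavy hubs in $A$. At least $|H|/10$ of the $R$-heavy hubs remain; put that many outside $A$. Put every other vertex in $A$ if at least half of its bits are in $L$, and outside $A$ otherwise. Then $A$ is balanced, its vertices are $L$-heavy, and all other vertices are $R$-heavy. Finally, any $B/6$ or more distinct indices span a subspace with more than $B/8$ elements, which has codimension at most $2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $p$ be the marginal of $x_L$ under $Q$. The conditional distributions $Q(\cdot\mid x_L)$ with $p(x_L)>0$ span a space of dimension $k\le\rho$. Choose $k$ of them that span a parallelepiped of maximum volume, and let $p'$ be their average. By Cramer's rule, every conditional distribution is a combination of these $k$ with coefficients in $[-1,1]$. They are nonnegative, so $Q(x)\le\rho\,p(x_L)p'(x_R)$. Hence
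\[
\sum_x\min\{P'(x),Q(x)\}\le\sqrt\rho\sum_x\sqrt{p(x_L)}\sqrt{P'(x)}\sqrt{p'(x_R)}.
\]
The vectors $\sqrt p$ and $\sqrt{p'}$ have unit length, which gives the bound.
\end{proof}

\section{Proofs for Section~\ref{sec:quasi}}\label{app:quasi}

We keep the notation of Appendix~\ref{app:cut}. The main estimate is a lower bound on the upper tail of $Z_A$.

\begin{lemma}\label{lem:tail}
Suppose that $\varphi$ is unsatisfiable, and let $r,q$ be as in Proposition~\ref{prop:cut2}. For every terminal cut $A$ of $G_r$,
\[
\Pr\Big[Z_A\ge\frac{\delta rq}{100}\Big]\ge p_0,\qquad\text{where } p_0=\frac{(\delta/48)^{2q}}{8r}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cut2}]
Take $G_r$ together with $\lceil((7m)^r+5)/p_0\rceil$ independent samples of $F_r$. This takes time $N^{O(r)}2^{O(q)}$. Claim~\ref{cl:complete} handles satisfiable formulas. For an unsatisfiable formula, Lemma~\ref{lem:tail} shows that a fixed terminal cut has load below $\delta rq/100$ with probability at most $\exp(-(7m)^r-5)$. The graph has at most $(7m)^r+1$ vertices. A union bound over all vertex sets gives failure probability at most $2\exp(-5)<0.1$.
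\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Given a formula of length $N$, let $r=\lceil N^{\alpha/(2d)}\rceil$, and let $q$ be a power of two in $[r\log N,\,2r\log N]$. For large $N$, Proposition~\ref{prop:cut2} applies and $t=\lfloor\delta rq/100\rfloor$ is at least $32$. Apply Proposition~\ref{prop:layout} and form $P$. Its length satisfies $r\le\log n=O(r\log N)$. Therefore
\[
\frac{\log^2n}{\log\log n}=O\Big(\frac{r^2\log^2N}{\log r}\Big)=O(t),
\]
where the constants depend only on $\alpha$ and $d$. For a small enough constant $\gamma>0$, the level in the theorem is at most $n^{t/200}$.

Run the procedure from the proof of Theorem~\ref{thm:main}. It accepts satisfiable formulas with probability at least $2/3$, and unsatisfiable ones with probability at most $0.1$. It takes time
\[
2^{O(\log^dn)}=2^{O(N^{\alpha/2}\log^dN)}\le2^{O(N^\alpha)},
\]
which contradicts Assumption~\ref{ass:sub}.
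\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For $k\ge1$, let $\mu_r(k)$ and $\nu_r(k)$ be the minimum and maximum of $\E\binom{Z_A}{k}$ over the terminal cuts of $G_r$. Both equal $1$ when $k=1$. Both equal $0$ when $r=0$ and $k\ge2$. When~\eqref{eq:Z} has two summands, expand its binomial coefficient by Vandermonde's identity. Claim~\ref{cl:branch} and the independence of the summands give
\begin{align}
\mu_r(k)&\ge\mu_{r-1}(k)+\delta\sum_{i=1}^{k-1}\mu_{r-1}(i)\,\mu_{r-1}(k-i),\label{eq:mu}\\
\nu_r(k)&\le\nu_{r-1}(k)+\sum_{i=1}^{k-1}\nu_{r-1}(i)\,\nu_{r-1}(k-i).\label{eq:nu}
\end{align}

\emph{Upper bound.} For $k\ge2$ we have $(r-1)^{k-1}+(k-1)(r-1)^{k-2}\le r^{k-1}$, with the convention $0^0=1$. Induction on~\eqref{eq:nu} therefore gives $\nu_r(k)\le r^{k-1}$.

\emph{Lower bound.} By~\eqref{eq:mu}, $\mu_r(k)$ is nondecreasing in $r$. Keeping only the middle term of the sum for $\tau$ steps gives
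\[
\mu_{r'+\tau}(2k)\ge\delta\tau\,\mu_{r'}(k)^2 .
\]
Start from $\mu_0(1)=1$ and apply this $J$ times, with $\tau_i=\lfloor r/(2i^2)\rfloor$ at step $i$. We have $\sum_i\tau_i\le r$. Since $r\ge2J^2$, we also have $\tau_i\ge r/(4i^2)\ge(r/4)\,4^{-(i-1)}$. Using $\sum_{i=1}^J2^{J-i}=q-1$ and $\sum_{i=1}^J(i-1)2^{J-i}\le q-1$, we obtain
\[
\mu_r(q)\ge\prod_{i=1}^J(\delta\tau_i)^{2^{J-i}}\ge(\delta r/16)^{q-1}.
\]

\emph{Second moment.} Let $Y=\binom{Z_A}{q}$. Then $Y^2$ counts ordered pairs of $q$-subsets of a set of size $Z_A$. At most $3^i$ pairs have a given union of size $i$, so
\[
\E Y^2\le\sum_{i=q}^{2q}3^ir^{i-1}\le2\cdot9^qr^{2q-1}.
\]
The Paley--Zygmund inequality gives
\[
\Pr[Y\ge\E Y/2]\ge\frac{(\delta r/16)^{2q-2}}{8\cdot9^qr^{2q-1}}\ge p_0 .
\]
On this event,
\[
(3Z_A/q)^q\ge Y\ge\tfrac12(\delta r/16)^{q-1}\ge(\delta r/16)^q/r.
\]
Since $r^{1/q}\le2$, it follows that $Z_A\ge\delta rq/96$.
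\end{proof}

\section{Proofs for Section~\ref{sec:obdd}}\label{app:obdd}

Let $f$ be the product of the function $f_0$ from~\eqref{eq:f0} over $M$ units, possibly with padding variables that it ignores. We need an upper and a lower bound for $f$.

\begin{lemma}\label{lem:obddsize}
Suppose that $V$ has an ordering in which every prefix has load at most $w$, and put $k=w+1$. Alternatively, suppose that every matching has at most $k$ edges, and take any ordering. In both cases $f$ has an OBDD of size at most $2MB^{k+3}+2$. Given the ordering, it can be built in time polynomial in this bound.
\end{lemma}

\begin{lemma}\label{lem:corr}
Let $g$ be a $\{\pm1\}$-valued function of rank at most $\rho$ on a topology. Fix a unit, and let $A$ be its set from Lemma~\ref{lem:round}. Fix the selectors of all the units so that the matching selected in this unit has at least $t$ edges crossing $A$. Over uniform values of the remaining bits,
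\[
|\E[fg]|\le\sqrt\rho\,(16/B)^{t/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:obdd}]
Take $M=B^3$ and $n=B^{10}$. We check the analogues of the three parts of Proposition~\ref{prop:dist}. Membership queries are answered directly from~\eqref{eq:f0}. If there is a narrow ordering, Lemma~\ref{lem:obddsize} gives an OBDD of size at most $2B^9+2\le n$.

For the third part, let $g$ be an OBDD of size at most $\rho$, where $2\le\rho\le n^{t/200}=B^{t/20}$. Suppose that every candidate of its caterpillar has load at least $t$. Each unit then has a selector value to which Lemma~\ref{lem:corr} applies. With probability at least $1-B^{-t}$, some unit takes that value. Hence
\[
|\E[fg]|\le\sqrt\rho\,B^{-t/4}+B^{-t}<2/\rho ,
\]
so $g$ agrees with $f$ with probability less than $1/2+1/\rho$. A successful learner therefore yields a balanced set of load less than $t$. The reductions proving Theorems~\ref{thm:main} and~\ref{thm:quasi} now apply unchanged.
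\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
We may assume $\varepsilon<1$. Choose a constant $t$ with $(t+4)(1-\varepsilon)<t-8$. Given $\varphi$, apply Propositions~\ref{prop:cut} and~\ref{prop:layout}. Replace each matching by all its subsets with at most $t$ edges. This takes polynomial time and replaces every load by its minimum with $t$. Let $B$ be the least power of two that satisfies~\eqref{eq:B} and $B\ge16^t$. Use one unit and no padding.

Lemma~\ref{lem:obddsize} constructs an OBDD for $f_0$ of size $s\le B^{t+4}$ in polynomial time. This is the input to the minimization problem. If $\varphi$ is satisfiable, the same lemma shows that the minimum size is at most $2B^6+2\le B^7$.

If $\varphi$ is unsatisfiable, take any OBDD for $f_0$, of size $\rho$. Every balanced set has load at least $t$, so Lemma~\ref{lem:corr} applies with $g=f_0$. It gives $\rho\ge(B/16)^t\ge B^{t-1}$. The ratio between the two cases is at least $B^{t-8}>s^{1-\varepsilon}$.
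\end{proof}

We finish with the proofs of the lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:obddsize}]
Read the units in turn. In each unit, read the selector and then the blocks in the given ordering. As in the proof of Proposition~\ref{prop:dist}(b), at most $k$ edges are open at any time. Store the selector, one running parity bit, and one vector in $\F_2^\ell$ for each open edge. While reading the first endpoint $u$ of an edge, accumulate $y_u$ in that vector. While reading the second endpoint $v$, add $x_{v,a}\langle y_u,a\rangle$ to the parity for each $a$. There are at most $MB^2$ layers, each with at most $2B^{k+1}$ nodes, and two sinks.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Let $L,R$ be the sides from Lemma~\ref{lem:round}. Choose $t$ crossing edges $\{u_i,v_i\}$ of the selected matching, with $u_i\in A$. Fix all bits except those of the $u_i$ in $L$ and those of the $v_i$ in $R$. It suffices to prove the bound on each such subcube. There, $f$ and $g$ become $k\times k'$ sign matrices $\Phi$ and $\Gamma$, and $\Gamma$ has rank at most $\rho$.

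A uniform row determines $y=(y_{u_1},\ldots,y_{u_t})$, which is uniform on an affine subspace $U\subseteq\F_2^{t\ell}$ with $|U|\ge(B/4)^t$. Likewise, a uniform column determines $y'=(y_{v_1},\ldots,y_{v_t})$, which is uniform on an affine subspace $U'$ with $|U'|\ge(B/4)^t$. The selected edges form a matching, so all other terms in the exponent of $f$ are fixed. Thus $\Phi=(-1)^{\langle y,y'\rangle}$ up to a global sign.

The full Hadamard matrix on $\F_2^{t\ell}$ has spectral norm $B^{t/2}$. Up to sign, $\Phi$ is its submatrix on $U\times U'$, with each row repeated $k/|U|$ times and each column repeated $k'/|U'|$ times. Hence
\[
\frac{\|\Phi\|_\op}{\sqrt{kk'}}\le\frac{B^{t/2}}{\sqrt{|U||U'|}}\le(16/B)^{t/2}.
\]
The nuclear norm of $\Gamma$ is at most $\sqrt\rho$ times its Frobenius norm, which is $\sqrt{kk'}$. By the duality of the spectral and nuclear norms,
\[
\frac{|\langle\Phi,\Gamma\rangle|}{kk'}\le\sqrt\rho\,(16/B)^{t/2}.\qedhere
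\]
\end{proof}

\end{document}
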